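# Set Connectivity in Undirected Capacitated Graphs: A Subpolynomial Bicriteria Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *capacitated generalized connectivity* problem, we are given an undirected graph with edge costs and capacities, together with demands $(S_i,T_i,R_i)$. Each edge can be bought once. The purchased network must be able to carry, for each $i$ separately, $R_i$ units of flow from the vertex set $S_i$ to the vertex set $T_i$. Chekuri, Even, Gupta and Segev (SODA '08) gave a polylogarithmic approximation for unit requirements. With general requirements, a single pair of vertices is already as hard as Label Cover.

We show that a small slack in the requirements makes the whole problem much easier. Suppose that capacities and requirements are integers. Let $N$ bound them, the numbers of vertices, edges and demands, and $1/\epsilon$. We give a randomized quasi-polynomial-time algorithm that provides $(1-\epsilon)R_i$ for every demand, at $2^{O(\sqrt{\log N\log\log N})}\epsilon^{-2}$ times the cost of an optimal exact solution. In polynomial time the ratio is $N^\delta\epsilon^{-2}$, for any fixed $\delta>0$. The exponent $1/2$ of $\log N$ is optimal unless NP has randomized quasi-polynomial-time algorithms. Our main tool is a polynomial-size list of flows, computed without looking at the demands, from which a near-optimal solution can be assembled.

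## 1 Introduction

Undirected connectivity problems tend to be much easier to approximate than directed ones. How much can be asked of an undirected network before this advantage is lost? It survives when terminals are replaced by sets of vertices [10]. It does not survive edge capacities, if requirements must be met exactly [8]. We show that much of it returns, for sets and capacities together, once every demand may fall short by a fraction $\epsilon$.

**1.1 The underlying setting.** An instance of *capacitated generalized connectivity* consists of an undirected multigraph $G=(V,E)$, costs $c_e\ge0$, positive integer capacities $u_e$, and $k$ demands $(S_i,T_i,R_i)$. Here $S_i,T_i$ are disjoint vertex sets and $R_i$ is a positive integer. A set $F\subseteq E$ is *feasible* if, for each $i$, the maximum $S_i$-$T_i$ flow in $F$ is at least $R_i$. We assume that $E$ is feasible, and write OPT for the minimum cost of a feasible set. Three special cases have been studied.

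- *Unit requirements* give generalized connectivity, introduced by Alon et al. [1]. Chekuri et al. [10] obtained an $O(\log^2|V|\log^2k)$ approximation, and Belgi and Nutov [4] recently obtained $O(\log^3k)$.
- *Unit capacities* give survivable set connectivity. Chalermsook, Grandoni and Laekhanukit [9] achieve polylogarithmic cost with an $\Omega(1/\log|V|)$ fraction of the connectivity. Chen et al. [11] meet requirements of at most $R$ exactly, with ratio $R^3$ times a polylogarithmic factor.
- *Singleton sets* give capacitated survivable network design, for which Goemans et al. [14] observed an $O(\min\{|E|,\max_iR_i\})$ approximation. Even for one pair, the relaxation with knapsack-cover inequalities [6] has an $\Omega(|V|)$ gap [7], and the problem is Label Cover hard [8].

We know of no earlier subpolynomial guarantee for set demands with capacities, even with slack.

**New results:** Throughout, $N$ is an upper bound on $|V|$, $|E|$, $k$, $1/\epsilon$, and all capacities and requirements. Sections 2–4 prove the following.

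THEOREM 1.1. *Let $0<\epsilon<1$, and let $1\le L\le\sqrt{\log N}$ be an integer. There is a randomized algorithm for capacitated generalized connectivity that runs in expected time $N^{O(L^2)}$, times a polynomial in the encoding length of the costs. With high probability, its output supports a flow of $(1-\epsilon)R_i$ for every $i$ and costs at most*
$$N^{O(1/L)}(\log N)^{O(L)}\,\epsilon^{-2}\cdot\mathrm{OPT}.$$

A constant $L$ gives ratio $N^\delta\epsilon^{-2}$ in polynomial time. Taking $L\approx\sqrt{\log N/\log\log N}$ gives $2^{O(\sqrt{\log N\log\log N})}\epsilon^{-2}$. Arbitrarily large capacities and requirements cost an additional factor of $O(\log(2R_{\max}/R_{\min}))$; see the end of Section 4.

**1.2 The limits of slack.** The results for unit capacities might suggest that the right ratio is polylogarithmic. It is not.

**New results:** Section 5 complements our algorithm by showing that the exponent $1/2$ cannot be lowered.

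THEOREM 1.2. *Fix $0<\delta<1/2$ and let $\gamma=2^{(\log N)^{1/2-\delta}}$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial-time algorithm provides $R_i/\gamma$ for every demand at cost $\gamma\cdot\mathrm{OPT}$. This holds even for one pair of vertices.*

**1.3 Techniques.** We follow the plan of [10]. We show that there is a good solution made of shallow junction trees, unfold all such trees into one linear program, and round it by bucketing and scaling.

**The obstacle.** With capacities, an edge of a junction tree has to be an entire flow between two vertices, which we call a *link*. A set demand may be spread thinly over many junctions, so that each is used to the extent $1/s$. Scaling then buys $s$ trees at a junction instead of one. If their links share a bottleneck, the $s$ trees carry no more than a single tree. We must therefore bound the congestion that each demand causes *in proportion to its use of the junction*. This is a linear constraint if links come from an explicit list. However, there are exponentially many links, and the right ones seem to depend on the unknown optimum.

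**A catalogue of links.** We show that one polynomial-size list works for every choice of demands. It comes from an oblivious routing scheme that controls congestion together with the cost of the *support* of a flow. For links that are single paths, such a scheme is provided by the hop-constrained oblivious routing of Ghaffari, Haeupler and Zuzic [13]. We need it for large flows, and in a form that can be iterated over $L$ scales of capacity with a polylogarithmic loss per scale.

**Borrowed ideas.** The girth argument in Lemma 2.1 is the one behind greedy spanners; related arguments are used for length-constrained expander decompositions [5, 15]. Routing through the centers of growing clusters goes back to Awerbuch and Peleg [3], and computing an oblivious routing by linear programming to Azar et al. [2]. Section 3 uses Räcke's trees [17, 18], which were applied to set connectivity in [9, 11]. Section 4 samples trees as Garg, Konjevod and Ravi do [12].

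## 2 A Catalogue of Links

**2.1 Preliminaries.** A flow is a vector indexed by the edges, under a fixed orientation. We write $|g|$ for its coordinatewise absolute value. Its *congestion* is the largest ratio of $|g_e|$ to capacity, and its *length* under $\ell$ is $\sum_e\ell_e|g_e|$. Logarithms are binary, and $N$ exceeds a suitable constant. Put
$$\rho=\lceil(2N)^{1/L}\rceil,\qquad B_j=\rho^j,$$
so that $B_L>N$.

The notation $\tilde O$ hides a factor $(\log N)^{O(1)}$, and $\hat O$ hides a factor $\rho^{O(1)}(\log N)^{O(L)}$. All constants are absolute. Since $(\log N)^{O(L)}=N^{o(1)}$, quantities that grow by $\tilde O(1)$ at each of $L$ levels stay below a fixed power of $N$.

We may assume that costs lie in $[1,N]$. Indeed, guess the largest cost $c^*$ in an optimal solution and delete dearer edges. If $c^*=0$ we are done. Otherwise raise every cost to at least $c^*/|E|$, which at most doubles OPT, and rescale.

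**Links.** A *link* $\lambda$ is a flow in $G$ between two specified vertices. Its value $B(\lambda)\in\{B_0,\dots,B_{L-1}\}$ is its *size*, and its cost $c(\lambda)$ is the cost of its support. A link may exceed the capacities. An *edge link* sends $B_j\le u_e$ along one edge $e$. An *empty link* is the zero flow from a vertex to itself, with any size.

Links $\lambda_1,\dots,\lambda_t$ of equal size that form a path can be *joined in series* into one link of that size with $|\lambda|\le\max_s|\lambda_s|$. This follows from max-flow min-cut, since a cut separating the ends of the path separates the ends of some $\lambda_s$.

DEFINITION 2.1. *A ladder over $F\subseteq E$ is a sequence $M_0,\dots,M_{L-1}$ of unit-capacity multigraphs on $V$. The graph $M_j$ has $\rho$ copies of every $e\in F$ with $u_e\ge B_j$. For $j\ge1$ it also has edges called bundles. A bundle joins two distinct vertices and is defined by $\rho$ simple paths between them in $M_{j-1}$, its strands. Each edge of $M_{j-1}$ lies on at most $\beta$ strands.*

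Here $\beta=\tilde O(1)$ is the fixed bound obtained in Section 3.2. Every edge or path $P$ of $M_j$ stands for a flow $\phi(P)$ of value $B_j$ in $G$. A copy of $e$ sends $B_j$ along $e$, a path stands for the sum of its edges, and a bundle for the sum of its strands. Costs $c(P)$ are added up in the same way. By induction,
$$\textstyle\sum_{P\in E(M_j)}c(P)\le\rho(\beta+1)^jc(F)=\hat O(c(F)).\tag{2.1}$$

**2.2 Routing large flows obliviously.** Let $H$ be a graph on $V$ with capacities $w$, and let $h=20\log N+20$. Given lengths $d$ and numbers $B,\kappa>0$, call two vertices *close* if some flow between them has value $B$, congestion at most $\kappa$, and length at most $hB$.

LEMMA 2.1. *Let $X\subseteq V$ be partitioned into classes, with no close pair between different classes. There are lengths $z\ge0$ with $\sum_ew_ez_e\le2|X|Bh/\kappa$ such that different classes are more than $10$ apart under $d+z$.*

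*Proof.* Suppose that $v,v'$ are connected but not close. By duality for minimum cost flow, some $z'\ge0$ satisfies
$$BD-\kappa\textstyle\sum_ew_ez'_e>hB,\qquad\text{where }D=\mathrm{dist}_{d+z'}(v,v').$$
In particular $D>h$. Adding $(h/D)z'$ to $d$ raises the distance of the pair to at least $h$, and has weight at most $Bh/\kappa$.

While two vertices of different classes are within distance $10$, treat them in this way, accumulating the added lengths. Suppose that more than $2|X|$ pairs are treated. The graph of these pairs has a subgraph of minimum degree three, hence a cycle with at most $2\log N+2$ edges. Consider the moment just after the first pair on this cycle was treated. That pair is at distance at least $h$. Every other pair on the cycle is within distance $10$, because distances never decrease. This contradicts the triangle inequality. ■

Now let $H$ have lengths $\ell$, and fix $B,C>0$. A flow between two distinct vertices is *admissible* if it has value $B$, congestion at most $1$, and length at most $C$. Its pair of ends $\tau(g)$ is then also called admissible. A *packing* is a set of admissible flows with weights $y_g\ge0$ such that $\sum_gy_g|g|\le w$.

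LEMMA 2.2. *Suppose that $H$ has $N^{O(1)}$ edges and total capacity $N^{O(1)}B$. In polynomial time, one can compute capacities $w'$ for the complete graph on $V$, a flow $g_a$ in $H$ for each pair $a$ with $w'_a>0$, and a unit flow $Q_\tau$ in the complete graph for each admissible pair $\tau$, such that:*

1. *Each $g_a$ joins the pair $a$ and has value $B$, congestion $\tilde O(1)$ and length $\tilde O(C)$.*
2. *$\sum_aw'_a|g_a|\le\tilde O(1)\,w$.*
3. *Each $Q_\tau$ joins the pair $\tau$, and $\sum_a|Q_\tau(a)|=\tilde O(1)$.*
4. *$\sum_gy_g|Q_{\tau(g)}|\le w'$ for every packing.*

*Proof.* Write flows with nonnegative arc variables. The conditions are then linear in $w'_a$, $w'_ag_a$ and $Q_\tau$. One can optimize over packings by a linear program with one scaled flow per pair, which separates condition 4. So it suffices to prove existence.

By the minimax theorem, we may fix prices $p\ge0$ with $\sum_ew_ep_e=1$ and replace condition 2 by
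$$\textstyle\sum_aw'_a\sum_ep_e|g_a(e)|=\tilde O(1).\tag{2.2}$$
Add $1/\sum_ew_e$ to every price, so that $\sum_ew_ep_e=2$.

**Scales.** For a power of two $r$, put $d_r=B\ell/C+p/r$. Let $\Gamma_r$ be the graph of close pairs under $d_r$, with $\kappa=8\kappa_0h$ for a value $\kappa_0=O(\log N)$ fixed below. Then $\Gamma_r\subseteq\Gamma_{2r}$. The graph $\Gamma_r$ has no edges when $r<1/(h\sum_ew_e)$, and contains all admissible pairs when $r\ge2/B$. We use the $O(\log N)$ scales spanning this range.

Each $\Gamma_r$ has a family of clusters, colored with $O(\log N)$ colors, with three properties:

- Clusters of one color are disjoint and non-adjacent.
- Two vertices of a cluster are $O(\log N)$ hops apart in $\Gamma_r$.
- Each vertex lies in some cluster together with all its neighbors.

To get it, apply the decomposition of Linial and Saks [16] to the cube of $\Gamma_r$, and add to each cluster its neighbors in $\Gamma_r$. Their theorem partitions any graph on at most $N$ vertices into clusters with the first two properties. Choose a center in every cluster.

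**Routes.** For an admissible pair $\tau=\{v,v'\}$, let $r^*$ be the first scale at which it is close. At each smaller scale choose a cluster containing $v$, and one containing $v'$. At scale $r^*$ choose a cluster containing both. Let $Q_\tau$ follow the centers up from $v$ and down to $v'$. Clusters at the lowest scale are singletons, so this walk has the right ends. Condition 3 holds.

A *step* of scale $r$ is a pair $\sigma=(A,A')$ of intersecting clusters of scales $r$ and $2r$. A walk takes it at most once in each direction. Its two centers are joined by $O(\log N)$ edges of $\Gamma_{2r}$. Adding the flows of these edges gives a flow $g_\sigma$ that satisfies condition 1 and has price $\tilde O(rB)$.

Let $w'_\sigma$ be the largest total weight, in any packing, of flows whose walk takes $\sigma$. Merge steps with the same centers by adding capacities and taking weighted averages of flows. Condition 4 holds by definition.

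**The total price.** Fix $r$ and the colors of $A$ and $A'$. To prove (2.2), it suffices to show that these steps have $\sum_\sigma w'_\sigma=O(\kappa_0/(rB))$. Their sets $X_\sigma=A\cap A'$ are pairwise disjoint and non-adjacent in $\Gamma_r$, since two such steps differ in $A$ or in $A'$.

If $w'_\sigma>0$ then $w'_\sigma\ge1$, since one admissible flow is a packing. Sample $\lceil w'_\sigma\rceil$ flows from those that attain $w'_\sigma$, in proportion to weight. By the Chernoff bound, some outcome has total congestion at most $\kappa_0=O(\log N)$. Each chosen flow has an end in $X_\sigma$, which we regard as its start, and its two ends are not close at scale $r$.

Let $K=\sum_\sigma\lceil w'_\sigma\rceil$. Apply Lemma 2.1 to the starting vertices, with one class for each $\sigma$. It gives lengths $z$ of weight at most $2KBh/\kappa$.

Decompose a chosen flow into paths. At most $B/4$ of it uses paths of $\ell$-length above $4C/B$. At most $B/4$ uses the remaining paths of price at most $r$, since otherwise scaling these up would make its ends close. So at least $B/2$ uses paths of $\ell$-length at most $4C/B$ and price above $r$.

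View edges as segments, and follow each such path until its $(p/r+z)$-length reaches $1$. This prefix has $(d_r+z)$-length at most $5$. Hence prefixes belonging to different steps are disjoint, and
$$\frac{KB}2\le\kappa_0\sum_ew_e\Big(\frac{p_e}r+z_e\Big)\le\frac{2\kappa_0}r+\frac{KB}4 .$$
Thus $K\le8\kappa_0/(rB)$. ■

**2.3 Climbing the levels.** We now iterate Lemma 2.2 to simulate all ladders at once.

THEOREM 2.1. *A randomized polynomial-time algorithm constructs a list $\mathcal L$ of links, each of congestion $\hat O(1)$, for which the following holds with high probability. In every ladder, each simple path $P$ of $M_j$ can be assigned a random link $\lambda(P)\in\mathcal L$ of size $B_j$ with the same ends, such that*
$$\mathbb E\,c(\lambda(P))=\hat O(c(P))\qquad\text{and}\qquad\textstyle\sum_Py_P\,\mathbb E|\lambda(P)|\le\hat O(\mu)\,u$$
*whenever the weights $y_P\ge0$ load each edge of $M_j$ by at most $\mu$.*

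*Proof.* We build graphs $H_0,\dots,H_{L-1}$ on $V$. An edge of $H_j$ is a link $\lambda$ of size $B_j$, with a capacity $w(\lambda)$ and length $c(\lambda)$. For some $\Lambda_j=\rho(\log N)^{O(j)}$ and $\theta_j=(\log N)^{O(j)}$, we maintain:

(a) Each edge satisfies $|\lambda|\le\Lambda_ju$, and $\sum_\lambda w(\lambda)|\lambda|\le\Lambda_ju$.

(b) In every ladder, the edges $P$ of $M_j$ can be routed as unit flows in $H_j$, of length at most $\theta_jc(P)$ each and of total congestion at most $1$.

Every $H_j$ contains the edge links of size $B_j$, with capacity $\rho$. These route the copies of edges in (b). The graph $H_0$ contains nothing else.

To build $H_{j+1}$, apply Lemma 2.2 to $H_j$ with capacities $\beta w$ and $B=\rho$, for every power of two $C$ from $1$ to $N^{O(1)}$. Round each $w'_a$ up to a multiple of $N^{-2}$. Condition 2 survives because of condition 1. Represent $a$ by $N^2w'_a$ independent random links, each of capacity $N^{-2}$.

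To draw one, sample $\rho$ paths independently from a path decomposition of $g_a/\rho$, join each in series, and add the results. The expected cost is $\tilde O(C)$. By (a), each summand is at most $\Lambda_ju$ in absolute value, and these absolute values have total expectation at most $\tilde O(\Lambda_j)u$. So, with probability at least $1/3$, the link has cost $\tilde O(C)$ and congestion $\tilde O(\Lambda_j)$. Redraw until it does, which at most triples expectations.

Condition 2, (a) and the Chernoff bound now give (a) with $\Lambda_{j+1}=\tilde O(\Lambda_j)$. Condition 2 also gives $\sum_aw'_a=\tilde O(\sum_\lambda w(\lambda))$, so the graphs stay of polynomial size.

By (b), a bundle $P$ of $M_{j+1}$ yields a flow in $H_j$ of value $\rho$ and length at most $\theta_jc(P)$. Together these flows have congestion at most $\beta$. Those for which $\theta_jc(P)$ rounds up to $C$ therefore form a packing. Routing them by the flows $Q_\tau$ proves (b) with $\theta_{j+1}=\tilde O(\theta_j)$.

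Finally, apply Lemma 2.2 to each $H_j$ with $B=1$ and every $C$. For an admissible pair $\tau$, decompose the unit flow $\sum_aQ_\tau(a)g_a$ into polynomially many paths, and join each in series. This is a distribution over links. The list $\mathcal L$ consists of all these links, the edge links, the empty links, and their reversals.

By (b), a path $P$ of $M_j$ yields an admissible flow for the value $C$ to which $\theta_jc(P)$ rounds up. Draw $\lambda(P)$ from the corresponding distribution. Conditions 1 and 3 bound its expected cost. For each $C$, the weights $y_P/\mu$ give a packing, so conditions 2 and 4 and (a) bound the load. ■

## 3 Junction Trees with Capacities

A *junction tree* is a rooted tree whose nodes are mapped to vertices of $G$. Each non-root node $y$ carries a flow $\phi_y$ of some value $B(y)$ from its vertex to that of its parent.

A *loading* for demand $i$ injects nonnegative amounts at nodes mapped to $S_i$, and extracts nonnegative amounts at nodes mapped to $T_i$. Let $a(y)$ and $b(y)$ be the amounts injected and extracted in the subtree of $y$. The *flow* of the loading is
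$$\sum_{y\text{ non-root}}\frac{a(y)-b(y)}{B(y)}\,\phi_y .$$
The loading is *balanced* if $a=b$ at the root. Its flow then sends this amount, its *value*, from $S_i$ to $T_i$.

**3.1 Three tools.** Let $M$ be a connected unit-capacity multigraph on at most $N$ vertices, with $N^{O(1)}$ edges.

FACT 3.1 (Räcke [17], with randomized rounding). *There is a rooted tree of height $O(\log N)$ with leaf set $V(M)$ and the following property. Give each tree edge the capacity of the corresponding cut in $M$. If the tree paths of a multiset of vertex pairs have congestion at most $\mu$, where $\mu\ge1$, then the pairs can be joined by simple paths in $M$ with congestion $\tilde O(\mu)$.*

FACT 3.2. *The simple cycles of $M$ can be weighted so that each edge lies on total weight $O(\log N)$, and every circulation of congestion at most $1$ is a combination of cycles with coefficients bounded in absolute value by the weights.*

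*Proof.* Räcke [18] gives a distribution over trees with leaf set $V(M)$, whose nodes map to vertices and whose edges map to paths. When each edge $e$ of $M$ is replaced by the image $W_e$ of its tree path, every edge is traversed $O(\log N)$ times in expectation. A circulation $g$ induces no flow on a tree, so $g=\sum_eg_e(e-W_e)$. Split the closed walks $e-W_e$ into simple cycles, and average over the trees. ■

LEMMA 3.1. *Consider a rooted tree of height $O(\log N)$ with positive integer capacities. For $i\le k$, let $\mu_i,\nu_i$ be measures on its nodes, of equal mass at most $N^{O(1)}$. Suppose that sending any one of them to the root has congestion at most $1$. Then there is a multiset of subtrees containing the root, called groups, such that:*

1. *An edge of capacity $q$ lies in $\tilde O(q)$ groups.*
2. *We can write $\mu_i=\sum_A\mu_{iA}$ and $\nu_i=\sum_A\nu_{iA}$, where the pieces $\mu_{iA},\nu_{iA}$ are supported on the group $A$ and have equal mass $O(\log N)$.*

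*Proof.* Let $t\ge1$ bound the height. Give the root $s$ slots, and every other node $y$ as many slots as the capacity $q_y$ of the edge above it. Each non-root slot points to an independent uniform slot of the parent. A root slot defines a group, consisting of the root and all nodes with a slot leading to it. The edge above $y$ lies in at most $q_y$ of these groups.

Let $\mu_i$ have mass $m$. Spread the mass at each node evenly over its slots, and let $X_A$ be the mass reaching the root slot $A$. Two independent particles first meet at a given common ancestor $y$ with probability at most $1/q_y$, and at the root with probability at most $1/s$. If $m_y\le q_y$ is the mass in the subtree of $y$, then
$$\textstyle\mathbb E\sum_AX_A^2\le\sum_ym_y^2/q_y+m^2/s\le tm+m^2/s .$$
Hence $\mathbb E\sum_A|X_A-m/s|\le\sqrt{stm}$. The same holds for the masses $Y_A$ of $\nu_i$.

If $m\ge64t$, choose a power of two $s$ with $64t\le m/s<128t$. Assign to $A$ a mass $\min\{X_A,Y_A,m/s\}$ of each measure. In expectation at most $m/4$ remains, and the remainders satisfy the hypotheses.

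In one round, run this experiment for all $O(\log N)$ relevant values of $s$. Some outcome shrinks the total mass of the pairs with $m\ge64t$ by a factor of four. After $O(\log N)$ rounds every remainder has mass below $64t$. Assign the remainders to one last group, the whole tree. ■

**3.2 Constructing the trees.** Let $F$ be an optimal solution. Let $f_i$ be a flow in $F$ with $|f_i|\le u$, made of $S_i$-$T_i$ paths of total value $R_i$.

LEMMA 3.2. *There are a ladder over $F$, weighted cycles in its graphs, and a multiset of junction trees whose nodes carry the flows of simple ladder paths, such that:*

1. *The trees have depth at most $L(L+2)$ and $N^{O(1)}$ nodes in total.*
2. *Each edge of each $M_j$ lies on the paths of $\hat O(1)$ nodes, and on cycles of total weight $\hat O(1)$.*
3. *For each $i$, the trees have balanced loadings of total value $R_i$, with $a(y),b(y)=\hat O(B(y))$ at non-root nodes. Their total flow differs from $f_i$ by a combination of the cycles, with coefficients bounded in absolute value by the weights.*

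*Proof.* We proceed in stages $j=0,\dots,L-1$. At the start of stage $j$ we have $M_j$, some cycles, and trees that are either *open* or *closed*. For every $i$, and some $\kappa_j=(\log N)^{O(j)}$, we maintain the following.

- The loadings together inject and extract exactly what $f_i$ does at each vertex.
- Closed trees are balanced. An open tree has $a,b\le\kappa_jB_j$ at its root.
- The flow $f_i$ is the sum of the tree flows, a combination of cycles, and a *residual flow*. The residual flow sends at most $\kappa_jB_j$ on each bundle of $M_j$, and at most $u_e$ on each $e\in F$ with $u_e\ge B_j$. It uses nothing else.

It follows that the net outflow of the residual flow at $v$ is the sum of $a-b$ over the open trees rooted at $v$.

Initially $\kappa_0=1$ and the residual flow is $f_i$. Each vertex has $N$ single-node open trees, which share its injection or extraction equally.

In stage $j$, we measure flow in units of $B_j$, write $\kappa=\kappa_j$, and treat each component of $M_j$ separately.

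**Step 1: moving to a tree.** Let $\mathcal T$ be the tree of Fact 3.1. We call its leaves *vertices*. A tree edge is *thick* if its capacity is at least $\rho$, and *thin* otherwise. The components formed by thick edges are *blocks*. An edge $e\in F$ is *big* if $u_e\ge B_{j+1}$. Its $\rho$ copies force its ends into one block.

For each open tree, hang an *entry leaf* and an *exit leaf* from its root vertex, by edges of capacity $1$. Let $\mathcal T^+$ be the resulting tree together with the big edges. Thin edges are bridges of $\mathcal T^+$.

The residual flow outside the big edges is a flow in $M_j$ of congestion at most $\kappa$, once it is spread over parallel copies. Replace it by the flow in $\mathcal T$ with the same net outflows. For each open tree, let $a$ units start at its entry leaf and $b$ units end at its exit leaf. All tree edges now have congestion at most $\kappa$. Decompose this flow on $\mathcal T^+$, without cancellation, into cycles and simple paths from entry leaves to exit leaves. Each cycle lies in one block.

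**Step 2: cores and stems.** Each path has a unique highest block. If it uses big edges there, its *core* runs from the start of the first such edge to the end of the last. The parts before and after the core are an *entering stem* and a *leaving stem*. A path without a core is a *complete stem*.

A path that visits a block other than its highest uses the thin edge above that block. For a given block, such paths have total weight at most $\kappa\rho$. This has two consequences:

- Stems send at most $\kappa\rho$ over any big edge.
- Replacing each stem by the tree path between its ends gives congestion at most $2\kappa$, since nothing changes on thin edges or in the highest block.

For each node $z$ of $\mathcal T$ and each of the three kinds, take the stems whose tree path has top node $z$. Apply Lemma 3.1 below $z$ to their starts and ends, with mass measured in units of $2\kappa$. An edge has $O(\log N)$ ancestors. So an edge of capacity $q$ lies in $\tilde O(q)$ groups overall, and each piece has mass $\tilde O(\kappa)$.

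**Step 3: new trees.** Discard the groups that carry no mass. In each remaining group $A$ choose a vertex $r_A$. For entering and leaving stems, choose it in the block of $z$. This is possible because the ends of these stems on the cores lie in that block.

List the vertices of $A$ from left to right and cut the list into runs of length $\rho$, the last possibly shorter. Make the first vertex of each run the parent of the others, and repeat with the list of first vertices. After at most $L$ rounds one vertex remains. Give it a new root, mapped to $r_A$, as its parent.

The vertices below an edge of $\mathcal T$ form an interval, which splits at most two runs per round. So the edge separates $O(\rho L)$ parent-child pairs of $A$, and none unless it belongs to $A$. By Fact 3.1, all these pairs can be joined by paths in $M_j$ with congestion $\tilde O(\rho)$. The new nodes carry these paths.

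For each entry or exit leaf in $A$, attach a copy of its open tree to the node of its vertex, by a trivial path. The copy receives the fraction of that tree's injections or extractions that is assigned to $A$. The old open trees are now replaced by their copies, of which each has $\tilde O(1)$. New nodes have $a,b=\tilde O(\kappa)$, and the depth grows by at most $L+2$. Trees built for complete stems are balanced, and we close them. The other new trees are open.

**Step 4: new bundles.** Keep the cores and cycles in $\mathcal T^+$. For a group of entering stems, add flow along $\mathcal T$ from $r_A$ to the stem ends assigned to $A$. For leaving stems, add flow from the assigned starts to $r_A$.

The result has the net outflows required by the new open trees. On a big edge it is at most the old residual flow in absolute value. Its remaining part uses only thick edges, has congestion at most some $\kappa'=\tilde O(\kappa)$, and decomposes into paths between vertices.

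Give a thick edge of capacity $q$ the new capacity $\lceil q/\rho\rceil\le2q/\rho$. For each node $z$, apply Lemma 3.1 to the paths with top node $z$, inside its block, with mass measured in units of $\rho\kappa'$. Chain the vertices of each group from left to right, and request $\rho$ paths for every consecutive pair.

An edge of $\mathcal T$ separates at most two pairs of a chain, so the requests have congestion $\tilde O(1)$ under the original capacities. Fact 3.1 supplies the paths with congestion $\beta=\tilde O(1)$, independently of $\kappa$. They are the strands of the bundles of $M_{j+1}$.

Route each piece along the chain of its group. Each bundle carries $\tilde O(\kappa\rho)$. Together with the flow on big edges, this is the new residual flow, with $\kappa_{j+1}=\tilde O(\kappa_j)$.

**Step 5: new cycles.** Subtract the new residual flow and the flows on the new tree paths from the old residual flow. The net outflows cancel, so the difference is a circulation. On a big edge it is at most $\kappa\rho$, by Step 2. Expanding the new bundles into strands therefore makes it a circulation in $M_j$ of congestion $\tilde O(\rho\kappa)$. Express it by the cycles of Fact 3.2, with their weights multiplied by this bound. This restores the invariants.

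In the last stage there are no big edges, so all stems are complete. All trees are closed and no residual flow remains. A node is copied $(\log N)^{O(L)}$ times in all, which gives the stated bounds. ■

**3.3 Moving to the catalogue.** A *triangle* consists of three links of $\mathcal L$ that form a closed walk, and a size $B_j$ that exceeds none of their sizes. We identify it with the circulation $\Delta=B_j\sum\lambda/B(\lambda)$. Its cost is the sum of the three costs. There are $N^{O(1)}$ triangles, each of congestion $\hat O(1)$.

THEOREM 3.1. *Let $\mathcal L$ be as in Theorem 2.1. The flows carried by the trees of Lemma 3.2 can be replaced by links $\lambda_y\in\mathcal L$ of the same sizes, and triangles can be given weights $x_\Delta\ge0$, so that*
$$\textstyle\sum_yc(\lambda_y)+\sum_\Delta x_\Delta c(\Delta)=\hat O(\mathrm{OPT}),\qquad\sum_y|\lambda_y|+\sum_\Delta x_\Delta|\Delta|\le\hat O(1)\,u .$$
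*Moreover, each $f_i$ equals the flow of its loadings plus $\sum_\Delta t_{i\Delta}\Delta$, for some $|t_{i\Delta}|\le x_\Delta$.*

*Proof.* Give the path of every tree node a weight $\hat O(1)$, at least $1$, that bounds its coefficient in all loadings. Regard the weighted cycles as closed paths. Now let each path with several edges add its weight to its two halves, and each path consisting of one bundle add its weight to each strand.

Halving multiplies the load on edges by $O(\log N)$ within a level, and passing to strands multiplies it by at most $\beta$. So the final weights $y_P$ load every edge of every $M_j$ by $\hat O(1)$.

Assign the empty link to a closed or trivial path, and the edge link to a single copy of an edge. For all other paths, draw $\lambda(P)$ independently as in Theorem 2.1. By (2.1), Markov's inequality and the Chernoff bound, some outcome has
$$\textstyle\sum_Py_Pc(\lambda(P))=\hat O(\mathrm{OPT}),\qquad\sum_Py_P|\lambda(P)|\le\hat O(1)\,u .$$

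Let $D(P)=\phi(P)-\lambda(P)$, which vanishes on copies of edges. If $P$ has halves $P_1,P_2$, then
$$D(P)=D(P_1)+D(P_2)+[\lambda(P_1)+\lambda(P_2)-\lambda(P)].$$
If $P$ is a bundle with strands $P_1,\dots,P_\rho$, then
$$\textstyle D(P)=\sum_sD(P_s)+\sum_s[\lambda(P_s)-\lambda(P)/\rho].$$
Each bracket is a triangle, possibly with an empty link. Give it weight $y_P$. Expanding the error by these identities gives coefficients bounded by the weights. Each $\lambda(P)$ occurs in triangles of total weight at most $(\rho+1)y_P$, which proves the two bounds. ■

## 4 A Subpolynomial Bicriteria Approximation

**4.1 LP-relaxation.** Let $d=L(L+2)$. A *root position* $r$ consists of a vertex and a *width* $D(r)$, a power of two in $[1,2N]$. A *position* $\pi$ is a root position followed by at most $d$ links of $\mathcal L$, forming a walk to the root vertex from a vertex $v(\pi)$. Positions form a forest, in which a child extends its parent by one link at the far end. There are $N^{O(L^2)}$ of them.

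Write $\pi'\succeq\pi$ if $\pi'$ is $\pi$ or a descendant. Let $D(\pi)$ be the width of the root. Let $c(\pi)$ be the cost of the link added last, or zero at a root. Summing over the links of $\pi$, define
$$\psi(\pi)=\sum\frac{\lambda}{B(\lambda)},\qquad\Omega_e(\pi)=\sum\frac{|\lambda_e|}{B(\lambda)u_e}.$$
Thus $\psi(\pi)$ is a unit flow from $v(\pi)$ to the root vertex, and $\Omega_e(\pi)$ bounds its congestion on $e$.

The program has nonnegative variables $x_\pi$, $x_\Delta$, $y_i(r)$, injections $\alpha_i(\pi)$ and extractions $\omega_i(\pi)$, and signed variables $t_{i\Delta}$. We allow $\alpha_i(\pi)>0$ only if $v(\pi)\in S_i$, and $\omega_i(\pi)>0$ only if $v(\pi)\in T_i$. Both also require $D(\pi)\le2R_i$.

For suitable $\Lambda=\hat O(1)$ and an integer $K=N^{O(1)}$, we minimize $\sum_\pi c(\pi)x_\pi+\sum_\Delta c(\Delta)x_\Delta$ subject to the following, where $\gamma$ stands for each of $\alpha_i$ and $\omega_i$:

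$$\begin{aligned}
&\textstyle\sum_{\pi\succeq r}\gamma(\pi)=y_i(r),\qquad\sum_ry_i(r)=R_i&&(1)\\
&\textstyle\big|\sum_\pi(\alpha_i(\pi)-\omega_i(\pi))\psi(\pi)+\sum_\Delta t_{i\Delta}\Delta\big|\le u&&(2)\\
&\textstyle|t_{i\Delta}|\le x_\Delta,\qquad\sum_\Delta x_\Delta|\Delta|\le\Lambda u&&(3)\\
&\textstyle\sum_{\pi'\succeq\pi}\gamma(\pi')\le D(\pi)x_\pi&&(4)\\
&\textstyle\sum_{\pi'\succeq\pi}\gamma(\pi')\Omega_e(\pi')\le\Lambda x_\pi&&(5)\\
&\textstyle\sum_{\pi\succeq r}\gamma(\pi)\Omega_e(\pi)\le\Lambda\,y_i(r)/D(r)&&(6)\\
&\textstyle\sum_\pi\gamma(\pi)\Omega_e(\pi)\le\Lambda&&(7)\\
&\textstyle\sum_\pi x_\pi+\sum_\Delta x_\Delta\le K,\qquad x_{\pi'}\le Kx_\pi\ \text{ for each child }\pi'\text{ of }\pi.&&(8)
\end{aligned}$$

Constraint (6) is the proportional bound discussed in Section 1.3.

LEMMA 4.1. *The program has a solution of cost $\hat O(\mathrm{OPT})$.*

*Proof.* Take the solution of Theorem 3.1, and make one copy of each tree for each width. Put a loading of value $y$ on the copy whose width is the least power of two that is at least $\max\{1,y\}$. Let $x_\pi$ count the nodes at position $\pi$, and let $\alpha_i,\omega_i$ sum their injections and extractions. Constraints (1)–(4) are immediate. So is (8), once triangles of cost zero, which carry no flow, are dropped.

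The left side of (7) for $\alpha_i$ equals $\sum_ya(y)|\lambda_y(e)|/(B(y)u_e)=\hat O(1)$, and likewise for $\omega_i$. The contribution of any one subtree is no larger, which gives (5). It also gives (6) for a loading with $y>1$, since then $y/D>1/2$. If $y\le1$ then $D=1$, and (6) follows from $\Omega_e(\pi)=\hat O(1)$. ■

**4.2 Bucketing and scaling.** Solve the program. To *grow a tree* from a position $\pi$ with $x_\pi>0$, create a node at $\pi$. For each child $\pi'$, toss $K$ independent coins with success probability $x_{\pi'}/(Kx_\pi)$, and grow a subtree from $\pi'$ for each success. The expected number of nodes at any $\pi'\succeq\pi$ is $x_{\pi'}/x_\pi$.

LEMMA 4.2. *Give positions nonnegative weights, such that a tree grown from any position has expected weight at most $W$. Let $Y$ be the total weight of several independent trees, with $\mathbb EY\le W$. Then $\mathbb E\,e^{\theta Y}\le2$ for $\theta=1/(3(d+2)W)$.*

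*Proof.* Put $\eta_t=(1+\frac1{d+2})^{t+1}$, which is below $3$ for $t\le d$. We claim that the weight $X$ of a tree grown from a position of height $t$ satisfies $\mathbb Ee^{\theta X}\le1+\eta_t\theta\,\mathbb EX$.

An inequality of this form is preserved when $X$ is multiplied by an independent coin. By induction and independence, $\mathbb Ee^{\theta X}\le e^z$ for $z=\eta_{t-1}\theta\,\mathbb EX\le1/(d+2)$, where $\eta_{-1}=1$. The claim follows from $e^z\le1+z+z^2$. Finally, $\mathbb Ee^{\theta Y}\le e^{3\theta W}\le2$. ■

A *trial* consists of the following independent choices, where $s_{\max}=N^{O(1)}$ is sufficiently large.

1. For each root position $r$ and each power of two $1\le s\le s_{\max}$, toss $K$ coins with success probability $x_r/(sK)$. For each success, grow $2s$ trees from $r$. Together they form a *junction* of scale $s$.
2. For each triangle, toss $K$ coins with success probability $x_\Delta/K$, and take one copy for each success.

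We buy the supports of all links that appear. Each scale contributes $2x_\pi$ nodes at $\pi$ in expectation. A trial therefore has expected cost $\hat O(\mathrm{OPT})$.

**The flow through a junction.** Fix a demand $i$. To a root position with $y_i(r)>0$, assign the power of two $s$ for which
$$m:=s\,y_i(r)/x_r\in(D(r)/2,\,D(r)].$$
By (4), $s\ge1$. If $s>s_{\max}$, ignore $r$. By (6) and (8), ignored roots account for value at most $2NK/s_{\max}$, and for congestion at most $2\Lambda K/s_{\max}$. We choose $s_{\max}$ to make both at most $\epsilon/10$.

Demand $i$ uses only the junctions of the assigned scale. In the first $s$ trees of such a junction, a node at $\pi$ sends $\alpha_i(\pi)/x_\pi$ to the root along $\psi(\pi)$. Let $A$ be the total amount, $\Psi$ the resulting flow, and $Z_e$ the sum of the amounts weighted by $\Omega_e$. Define $A',\Psi',Z'_e$ in the same way from $\omega_i$ and the other $s$ trees. Put
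$$J=(A'\Psi-A\Psi')/m .$$
The two terms cancel at the root, so $J$ sends $AA'/m$ from $S_i$ to $T_i$.

The two halves are independent, and $\mathbb EA=\mathbb EA'=m$. So $J$ has expected value $m$, and
$$\mathbb EJ=\frac s{x_r}\sum_{\pi\succeq r}(\alpha_i(\pi)-\omega_i(\pi))\psi(\pi).$$
A trial has $x_r/s$ such junctions in expectation. Let each copy of a triangle contribute $(t_{i\Delta}/x_\Delta)\Delta$. Then, apart from ignored roots, the expected flow of a trial is exactly the flow in (2), of value $R_i$.

**Concentration.** By (6), we have $\mathbb EZ_e\le\Lambda m/D(r)\le\Lambda$, *however large $s$ is*. Constraints (4) and (5) let us apply Lemma 4.2 to the positions below $r$. Thus $A/D(r)$, $A'/D(r)$, $Z_e$ and $Z'_e$ have exponential tails at scale $\hat O(1)$.

For any constant $b$, there is therefore a bound $W=\hat O(1)$ that all these quantities respect, with probability at least $1-N^{-b}$. Set $J=0$ when they do not. Since
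$$|J_e|/u_e\le(A'Z_e+AZ'_e)/m,\tag{4.1}$$
every remaining junction has congestion at most $4W^2$. Its value is at most $2W^2D(r)\le4W^2R_i$.

Before this truncation, $J_e/u_e$ and the value divided by $R_i$ have second moments $\hat O(1)$. A trial has at most $2K$ junctions in expectation. By Cauchy–Schwarz, a large enough $b$ makes the truncation change the expected flow of a trial by at most $\epsilon u/10$, and its expected value by at most $\epsilon R_i/10$.

**4.3 Putting it all together.** Run $T$ trials, buy everything, and for each demand average the flows of the trials.

For a fixed edge, divide each contribution by $u_e$. The contributions of the coins for junctions and triangles are independent and bounded by $\hat O(1)$. Their expected absolute values sum to at most $3\Lambda T$, by (3), (7) and (4.1). The values, divided by $R_i$, satisfy similar bounds.

By Bernstein's inequality, $T=\hat O(\epsilon^{-2})$ trials bring all these averages within $\epsilon/10$ of their expectations, with high probability. Every demand then has a flow in the purchased network of value at least $(1-0.3\epsilon)R_i$ and congestion at most $1+0.3\epsilon$. Scaling it down leaves a feasible flow of value at least $(1-\epsilon)R_i$.

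The expected cost is $\hat O(\epsilon^{-2})\cdot\mathrm{OPT}$. Repeat $O(\log N)$ times, test each output by maximum flow computations, and keep the cheapest that passes. This proves Theorem 1.1. ■

**Remark:** For arbitrary capacities and requirements, solve each class $R\le R_i<2R$ separately. Cap the capacities at $2R$ and round them down to multiples of $\epsilon R/(4|E|)$. The rounding costs each cut at most $\epsilon R/4$. Round $(1-\epsilon/4)R_i$ down in the same way, and use it as the requirement. After rescaling, all numbers are integers of size $O(|E|/\epsilon)$, and Theorem 1.1 applies with $\epsilon/2$. There are $O(\log(2R_{\max}/R_{\min}))$ classes.

## 5 A Lower Bound

We compose with itself the gadget used in [7] for directed graphs. In an undirected graph, flow can evade that gadget by zigzagging, but then it crosses the middle layer at least three times.

We use the following form of the PCP theorem with parallel repetition [19]. For every $q$, a 3SAT formula of size $n$ reduces in time $n^{O(q)}$ to Label Cover on a biregular bipartite graph $(U,U',\mathcal Q)$. Each constraint $vv'\in\mathcal Q$ maps labels of $v$ to labels of $v'$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $2^{-q}$ fraction.

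**Proof of Theorem 1.2.** Let $J=\lceil(\log n)^{1/\delta}\rceil$ and $q=7J+15$. The network $G_0$ is one edge $st$ of cost and capacity $1$. The network $G_{j+1}$ consists of:

1. An edge $ss'$ of cost and capacity $1$.
2. For $v\in U$, a free edge $s'v$ of capacity $1/|U|$. For each label $a$, an edge from $v$ to a new vertex $(v,a)$, of cost and capacity $1/|U|$.
3. The same structure for $U'$, attached to $t$.
4. For each constraint $vv'$ and each label $a$ of $v$, with image $a'$, a copy of $G_j$ between $(v,a)$ and $(v',a')$. Its costs and capacities are divided by $|\mathcal Q|$.

We require one unit of $s$-$t$ flow. By biregularity and induction, buying everything is feasible. If the formula is satisfiable, following a satisfying labeling gives a solution of cost $3j+1$ in $G_j$.

Suppose that it is unsatisfiable. We show by induction on $j\le J$ that every subnetwork of $G_j$ costs at least $2^j$ times its maximum flow. Put $r=2^j$, and suppose that $F\subseteq G_{j+1}$ has maximum flow $f>0$ and cost below $2rf$. The edge $ss'$ shows that $1/(2r)<f\le1$, so the cost is below $2r$.

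Replace the part of $F$ in each copy of $G_j$ by a *middle edge* whose capacity is the maximum flow of that part. By induction, the part costs at least $r$ times this capacity. Decompose a maximum flow into simple paths. Each uses an odd number of middle edges. Call it *direct* if it uses one.

Call a vertex of $U\cup U'$ *crowded* if more than $\ell=16r^2$ of its label edges are bought. The fractions of crowded vertices on the two sides add up to less than $2r/\ell$. Direct paths through them therefore carry at most $1/(8r)$.

Choosing random bought labels shows that at most $\ell^22^{-q}|\mathcal Q|$ constraints between uncrowded vertices have a consistent bought pair. Each has at most $\ell$ such pairs. So the other direct paths carry at most $\ell^32^{-q}\le1/(8r)$.

Hence less than $f/2$ is direct, and the middle edges carry more than $2f$ in total. Their parts cost more than $2rf$, a contradiction.

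After clearing denominators, $G_J$ is an instance with $N=n^{O(J^2)}$. Then $\log N=O(J^{2+\delta})$, so $\log\gamma=o(J)$. For a satisfiable formula, the assumed algorithm pays at most $\gamma^2(3J+1)<2^J$ per unit of flow. It therefore decides 3SAT in randomized quasi-polynomial time. ■

## 6 Conclusions

Fix the slack $\epsilon$, and let capacities and requirements be polynomially bounded integers. Under the assumption of Theorem 1.2, the best ratio attainable in quasi-polynomial time for capacitated generalized connectivity is $2^{(\log N)^{1/2\pm o(1)}}$. At this precision, many set demands are no harder than one pair of vertices.

The catalogue takes polynomial time to build, and only the forest of positions is larger. Can the ratio $2^{O(\sqrt{\log N\log\log N})}$ be attained in polynomial time? We also leave open whether the factor $\log(2R_{\max}/R_{\min})$ is necessary, and whether Theorem 1.1 extends to a capacitated version of the set connector problem studied in [10].

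## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006.

[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *STOC*, 2003.

[3] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[4] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[5] G. Bodwin, B. Haeupler, D. E. Hershkowitz, and Z. Tan. Simple length-constrained expander decompositions. Preprint, 2025.

[6] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[7] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. In *IPCO*, 2011.

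[8] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan. Capacitated network design on undirected graphs. In *APPROX*, 2013.

[9] P. Chalermsook, F. Grandoni, and B. Laekhanukit. On survivable set connectivity. In *SODA*, 2015.

[10] C. Chekuri, G. Even, A. Gupta, and D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. In *SODA*, 2008.

[11] Q. Chen, B. Laekhanukit, C. Liao, and Y. Zhang. Survivable network design revisited: Group-connectivity. In *FOCS*, 2022.

[12] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[13] M. Ghaffari, B. Haeupler, and G. Zuzic. Hop-constrained oblivious routing. In *STOC*, 2021.

[14] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *SODA*, 1994.

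[15] B. Haeupler, H. Räcke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In *STOC*, 2022.

[16] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4):441–454, 1993.

[17] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
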